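# A SHORT PROOF OF THE HIERARCHY OF MAXIMUM ENTROPY INTERACTIONS UNDER THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order maximum entropy models often describe neuronal firing patterns accurately. Xu, Bi, Zhou and Cai explained this by a hierarchy theorem: if the conditional firing probability of a neuron is a fixed baseline in $(0,1)$ plus a sum of small increments, one for each other active neuron, then its $k$th order interactions are $O(\delta_{\max}^{k-1})$, where $\delta_{\max}$ bounds the increments. We first reduce their recursive relation among the interactions to a substitution. Then, without using that relation or any induction, we prove the hierarchy by reading off one coefficient of one Taylor expansion. The same step covers unequal increments and gives the leading term. Finally, for a fixed number of neurons that all satisfy the condition, we give a short proof that the multi-information fraction is $1-O(\delta_{\max}^2)$.

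## 1. Introduction

In one time bin, $n$ neurons can display $2^n$ firing patterns. The second order maximum entropy (MaxEnt) model describes their distribution with only $O(n^2)$ parameters, and yet it fits recordings from small groups of neurons remarkably well [9, 10]. Such success need not extend to large groups [8], so it is useful to have conditions that guarantee it.

Xu, Bi, Zhou and Cai [11] proposed the *linearity condition*: each active neuron adds its own increment to the conditional firing probability of a given neuron. Their main result [11, Theorem 6.1] states that, for a fixed baseline probability and a small common increment $\delta$, this condition implies
$$J_{12\cdots k}=O(\delta^{k-1}),$$
where $J_{12\cdots k}$ is the $k$th order interaction. Their proof solves for the interactions by an induction with binomial counting, deduces a recursive relation, and runs a second induction on that relation. A third induction leads to the leading coefficient, and unequal increments are treated in a remark. They then estimate the multi-information fraction by a Sarmanov–Lancaster expansion, following [8]. The later paper [12] also explains the hierarchy through the recursion, and the underlying dynamical state is studied further in [13]. The first induction can be replaced by Möbius inversion [3, 7], but the cancellation in the resulting alternating sum must then still be established.

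In this work, we never solve for the interactions, so there is no cancellation to establish. The interactions of a neuron are the coefficients of its conditional log-odds. Under the linearity condition, the log-odds is a smooth function of a single linear form in the other neurons. A product of $k-1$ distinct variables cannot occur before the $(k-1)$st power of that form, and this proves the theorem. For the multi-information fraction, we replace the Sarmanov–Lancaster expansion by the Cauchy–Schwarz inequality. That estimate assumes linearity for every neuron, as holds in the homogeneous networks of [11]. An example shows that linearity of a single neuron would not suffice.

The tools have precedents. The expression of conditional log-odds through interactions is classical [4]. Expanding a function of a weighted sum of binary variables is a familiar device for restricted Boltzmann machines, where the leading interaction is likewise a product of weights [5, 6]. Barron and Sheu [2] bound the error of a MaxEnt fit by the error in approximating the log-density. Our contribution is to use these ideas to shorten the proofs of all three theorems of [11].

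Section 2 fixes notation, and Section 3 treats the recursive relation, which is not needed afterwards. Section 4 proves the hierarchy and the estimate of the multi-information fraction. Section 5 examines the hypotheses, and Section 6 concludes. The Appendix computes the leading term of the multi-information fraction.

## 2. The MaxEnt model

Let $V=(\sigma_1,\dots,\sigma_n)\in\{0,1\}^n$, $n\ge2$, be the firing pattern, with distribution $P$. As is implicit in [11], we take $P(V)>0$ for all $V$, so that the interactions are finite.

For $A\subseteq\{1,\dots,n\}$, put $\sigma_A=\prod_{i\in A}\sigma_i$. At the pattern whose active set is $B$, this monomial is $1$ if $A\subseteq B$ and $0$ otherwise. The matrix of these values is triangular with unit diagonal, so the monomials form a basis of the functions on $\{0,1\}^n$. Thus each coefficient of a function is a fixed linear combination of its values. In particular, **a function that is $O(\eta)$ has coefficients that are $O(\eta)$**. The *interactions* are the coefficients of $\log P$:
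$$\log P(V)=\sum_A J_A\sigma_A. \tag{2.1}$$
This is all that the hierarchy theorem requires. The rest of this section concerns the multi-information fraction.

The $m$th order MaxEnt model $P_m$ maximizes the entropy among distributions with the same moments as $P$ up to order $m$. It is positive, since mixing a small amount of $P$ into a competitor that vanishes somewhere increases the entropy. Lagrange multipliers and the constraints then give
$$\deg(\log P_m)\le m,\qquad \sum_V(P-P_m)\,g=0\quad\text{whenever }\deg g\le m. \tag{2.2}$$
With $D(P\|Q)=\sum_VP\log(P/Q)$ and $D_m=D(P\|P_m)$, the *multi-information fraction* is
$$f_I=1-D_2/D_1 .$$

Taylor's formula for $t\log t$ gives $a\log(a/b)=a-b+(a-b)^2/(2\xi)$ for some $\xi$ between $a$ and $b$. Summing over the patterns, we obtain for any positive distributions $P,Q$
$$D(P\|Q)=\sum_V\frac{(P(V)-Q(V))^2}{2\xi(V)}\ \ge\ \tfrac12\|P-Q\|^2, \tag{2.3}$$
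where $\xi(V)$ lies between $P(V)$ and $Q(V)$, and $\|\cdot\|$ is the Euclidean norm. This is a weak form of Pinsker's inequality.

## 3. The recursive relation among interactions

For $n=3$, Equation (2.1) gives $J_1=\log(P_{100}/P_{000})$. If neuron 2 is made active, this expression becomes $\log(P_{110}/P_{010})=J_1+J_{12}$.

In general, $J_{1\cdots k}$ is the coefficient of $\sigma_1\cdots\sigma_k$ in $\log P(\sigma_1,\dots,\sigma_k,0,\dots,0)$, and hence a fixed linear combination of these $2^k$ logarithms. Let $J^1_{1\cdots k}$ be the same combination with neuron $k+1$ active.

**Theorem 3.1** ([11, Theorem 4.1]). *For $1\le k<n$, we have $J_{1\cdots(k+1)}=J^1_{1\cdots k}-J_{1\cdots k}$.*

*Proof.* By definition, $J^1_{1\cdots k}$ is the coefficient of $\sigma_1\cdots\sigma_k$ after we put $\sigma_{k+1}=1$ and $\sigma_{k+2}=\dots=\sigma_n=0$ in Equation (2.1). Exactly two monomials become $\sigma_1\cdots\sigma_k$, and their coefficients are $J_{1\cdots k}$ and $J_{1\cdots(k+1)}$. ∎

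## 4. Networks under the linearity condition

Neuron 1 satisfies the *linearity condition* if, for every state of the other neurons,
$$P(\sigma_1=1\mid\sigma_2,\dots,\sigma_n)=p+\sum_{j=2}^n\delta_j\sigma_j. \tag{4.1}$$
This is the condition $R_T=1$ for all $T$ in [11, Equation (6.9)]. The increments may be unequal and of either sign, and we write $\delta_{\max}=\max_j|\delta_j|$.

We fix $n$ and $\varepsilon\in(0,\frac12)$. All $O(\cdot)$ estimates hold for sufficiently small $\delta_{\max}$, with constants and thresholds depending only on $n$ and $\varepsilon$. Let
$$L(t)=\log\frac{t}{1-t}.$$

Three neurons already show the mechanism. Computing the log-odds of neuron 1 from Equations (2.1) and (4.1), we find
$$J_1+J_{12}\sigma_2+J_{13}\sigma_3+J_{123}\sigma_2\sigma_3=L(p+\delta_2\sigma_2+\delta_3\sigma_3).$$
On the right, $\sigma_2\sigma_3$ first appears in the quadratic Taylor term, with coefficient $L''(p)\delta_2\delta_3$. The general case is no longer.

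### 4.1. The hierarchy of interactions

**Theorem 4.1.** *If neuron 1 satisfies the linearity condition (4.1) with $p\in[\varepsilon,1-\varepsilon]$, then for $1\le k\le n$,*
$$J_{12\cdots k}=L^{(k-1)}(p)\,\delta_2\cdots\delta_k+O(\delta_{\max}^{k}). \tag{4.2}$$
*In particular, $J_{12\cdots k}=O(\delta_{\max}^{k-1})$.*

*Proof.* Put $x=\sum_{j\ge2}\delta_j\sigma_j$. Subtract Equation (2.1) at $\sigma_1=0$ from the same equation at $\sigma_1=1$. By Equation (4.1) and Taylor's formula,
$$\sum_{T\subseteq\{2,\dots,n\}}J_{\{1\}\cup T}\,\sigma_T=L(p+x)=\sum_{r=0}^{k-1}\frac{L^{(r)}(p)}{r!}\,x^r+O(\delta_{\max}^k). \tag{4.3}$$
Compare the coefficients of $\sigma_2\cdots\sigma_k$. On the left, the coefficient is $J_{12\cdots k}$. In $x^r$ with $r<k-1$ it is zero, since each term of $x^r$ involves at most $r$ neurons. In $x^{k-1}$ it is $(k-1)!\,\delta_2\cdots\delta_k$, and in the remainder it is $O(\delta_{\max}^k)$. ∎

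**Remark 4.1.** Taking $\delta_j=\delta$ gives [11, Theorem 6.1], and the general case gives [11, Remark 6.1]. By relabeling, the theorem applies to every interaction containing neuron 1. Setting $\sigma_2=\dots=\sigma_n=0$ shows that $J_1=L(p)$ exactly. For $k\ge2$,
$$L^{(k-1)}(p)=(k-2)!\left[\frac{(-1)^k}{p^{k-1}}+\frac1{(1-p)^{k-1}}\right]. \tag{4.4}$$
Thus Equation (4.2) also contains the leading term [11, Equation (6.17)], with the alternating sum $B_k$ there evaluated as $(k-2)!$.

### 4.2. The multi-information fraction

Since $f_I$ depends on all the interactions, we now impose linearity on each neuron $i$:
$$P(\sigma_i=1\mid\sigma_j,\ j\ne i)=p_i+\sum_{j\ne i}\delta_{ij}\sigma_j. \tag{4.5}$$
Here $\delta_{\max}=\max_{i\ne j}|\delta_{ij}|$. In a homogeneous network, where the neurons are interchangeable, this is the same as Equation (4.1).

**Theorem 4.2** (cf. [11, Theorem 6.2]). *If every neuron satisfies the linearity condition (4.5) with $p_i\in[\varepsilon,1-\varepsilon]$, and $\delta_{\max}>0$, then*
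$$1-f_I=O(\delta_{\max}^2).$$

*Proof.* Let $H_m=\sum_{|A|>m}J_A\sigma_A$ for $m\ge1$. By Theorem 4.1, $H_m=O(\delta_{\max}^m)$. The function $\log(P/P_m)-H_m$ has degree at most $m$, so Equations (2.3) and (2.2) give
$$
\begin{aligned}
\|P-P_m\|^2&\le D(P\|P_m)+D(P_m\|P)=\sum_V(P-P_m)\log\frac P{P_m}\\
&=\sum_V(P-P_m)H_m\le\|P-P_m\|\,\|H_m\|.
\end{aligned}
$$
Therefore
$$\|P-P_m\|\le\|H_m\|=O(\delta_{\max}^m),\qquad D_m\le\|H_m\|^2=O(\delta_{\max}^{2m}). \tag{4.6}$$

It remains to bound $D_1$ from below. The $J_A$ with $A\ne\emptyset$ are bounded, so the values of $P$ have bounded ratios and are bounded away from zero. By Equation (4.6), $P_1$ is bounded away from zero too. Hence, by Equation (2.3),
$$\log P-\log P_1=O(\|P-P_1\|)=O(\sqrt{D_1}).$$
The coefficient of $\sigma_i\sigma_j$ on the left is $J_{ij}$, so $J_{ij}=O(\sqrt{D_1})$. Choose $i,j$ with $|\delta_{ij}|=\delta_{\max}$. Since $L'\ge4$, Theorem 4.1 gives $|J_{ij}|\ge\delta_{\max}$ for small $\delta_{\max}$. Thus $\delta_{\max}^2=O(D_1)$, while $D_2=O(\delta_{\max}^4)$ by Equation (4.6). It follows that $D_2/D_1=O(\delta_{\max}^2)$. ∎

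**Remark 4.2.** Under the same hypotheses, Equation (4.6) shows that the $m$th order model predicts the probability of every firing pattern to within $O(\delta_{\max}^m)$.

## 5. Discussions

Two questions about the hypotheses remain: (i) How does the hierarchy depend on $p$ near $0$ or $1$? (ii) Is linearity of one neuron enough for Theorem 4.2?

### 5.1. Baseline probability

Very short or very long time bins push $p$ toward $0$ or $1$. To follow the constants there, replace Taylor's formula in Equation (4.3) by the identity
$$F(y+\delta_j\sigma_j)=F(y)+\sigma_j\delta_j\int_0^1F'(y+t\delta_j)\,dt,\qquad\sigma_j\in\{0,1\},$$
applied once for each $j\ge2$. All arguments that occur are convex combinations of the probabilities (4.1), so they lie in $(0,1)$. For $k\ge2$, the same comparison of coefficients gives
$$J_{12\cdots k}=\delta_2\cdots\delta_k\int_{[0,1]^{k-1}}L^{(k-1)}\Big(p+\sum_{j=2}^kt_j\delta_j\Big)\,dt_2\cdots dt_k .$$
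This formula needs only Equation (4.1), with no smallness assumption. If $q=\min(p,1-p)$ and $(k-1)\delta_{\max}\le q/2$, then Equation (4.4) yields
$$|J_{12\cdots k}|\le2\,(k-2)!\,(2\delta_{\max}/q)^{k-1},$$
for every $n$ and every $p\in(0,1)$.

### 5.2. Linearity of a single neuron

In [11], the linearity condition is written for neuron 1, and the computation of $f_I$ transfers it to the other neurons by homogeneity. Without homogeneity, a condition on neuron 1 alone is insufficient.

To see this, take $n=4$ and give neurons $2,3,4$ the distribution
$$\mu=\tfrac18\left(1+\tfrac12(-1)^{\sigma_2+\sigma_3+\sigma_4}\right).$$
Let neuron 1 fire with conditional probability $p+\delta\sigma_2$, so that Equation (4.1) holds. Define $Q$ in the same way, with $\mu$ replaced by the uniform distribution $u$.

Since $\mu$ and $u$ have the same pair marginals, $Q$ and $P$ have the same moments up to order two. Also $\deg(\log Q)\le2$. By Equation (2.2), $\sum_V(Q-P_2)\log(Q/P_2)=0$, so $P_2=Q$. Consequently $D_2=D(\mu\|u)$ is a positive constant. As $\delta\to0$, the models $P_1$ and $P_2$ have the same positive limit, so $D_1-D_2\to0$. Thus $f_I$ tends to $0$ rather than $1$.

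## 6. Conclusion

Under the linearity condition, the hierarchy of interactions reflects the fact that the $r$th power of a linear form couples at most $r$ variables. This gives the order and the leading term of every interaction of a linear neuron at once. When all neurons are linear, with their number fixed and their baselines bounded away from $0$ and $1$, moment matching and the Cauchy–Schwarz inequality turn the hierarchy into the estimate $1-f_I=O(\delta_{\max}^2)$.

## Appendix A.

### A.1. The leading term of the multi-information fraction

The proof in [11] also exhibits the leading coefficient of $1-f_I$ for homogeneous networks. We recover it here, using the orthogonality between interactions and lower order moments (see [1]) and the centered monomials used in [8, 11]. None of the proofs above depends on this computation.

Assume the hypotheses of Theorem 4.2, and let $1\le m<n$. Let $Q$ be the distribution of independent neurons with means $p_i$. Since $J_i=L(p_i)$, we have $P\propto Qe^{H_1}$. Hence $P$ equals $Q+O(\delta_{\max})$, and by Equation (4.6) so does $P_m$. Put $w=(P-P_m)/Q=O(\delta_{\max}^m)$. Equation (2.3) and the mean value theorem give
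$$D_m=\tfrac12\sum_VQw^2+O(\delta_{\max}^{2m+1}),\qquad \log P-\log P_m=w+O(\delta_{\max}^{m+1}). \tag{A.1}$$

The functions $\phi_A=\prod_{i\in A}(\sigma_i-p_i)$ form an orthogonal basis of $L^2(Q)$, with squared norms $\prod_{i\in A}p_i(1-p_i)$. Project the second relation in Equation (A.1) orthogonally onto the span of the $\phi_A$ with $|A|>m$. This projection annihilates functions of degree at most $m$, fixes $w$ by Equation (2.2), and sends $\sigma_A$ to $\phi_A$ when $|A|=m+1$. It preserves the order of the error because $Q$ is bounded away from zero. By Theorem 4.1, therefore,
$$w=\sum_{|A|=m+1}J_A\phi_A+O(\delta_{\max}^{m+1}),$$
and so
$$D_m=\frac12\sum_{|A|=m+1}J_A^2\prod_{i\in A}p_i(1-p_i)+O(\delta_{\max}^{2m+1}). \tag{A.2}$$

For $n\ge3$, $p_i=p$ and $\delta_{ij}=\delta$, Equations (4.2) and (A.2) with $m=1,2$ give
$$1-f_I=c(p)\,\delta^2+O(|\delta|^3),\qquad c(p)=\frac{n-2}{3}\,\frac{(2p-1)^2}{p(1-p)}.$$

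The coefficient agrees with [11, Equation (6.35)]. The remainder is written there as $O(\delta^4)$, but this cannot hold locally uniformly in $p$. Indeed, homogeneous linear networks exist for every $p$ and all small $\delta$: give a pattern with $s$ active neurons the weight $\exp\sum_{r=0}^{s-1}L(p+r\delta)$. Exchanging the active and silent states preserves $f_I$ and $\delta$, and replaces $p$ by $1-p-(n-1)\delta$. Since $c(1-p)=c(p)$, a remainder $O(\delta^4)$ would force $c(p+(n-1)\delta)-c(p)=O(\delta^2)$, which is false for $p\ne\frac12$.
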